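# Parameter choice under variational inequalities with white noise: adaptation without logarithmic loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data with error at most δ, the discrepancy principle turns a variational inequality with index function φ into the error bound O(φ(δ)), without using φ. We establish counterparts for Gaussian white noise of known intensity on a Hilbert space. The operator may be nonlinear, and the standing assumption is compactness. All bounds hold with prescribed probability. First, one estimator, which is not computationally efficient, works for all concave φ at once. For it, δ is replaced by the minimax error of the direct problem, up to universal changes of constants and a parametric term. Second, whenever Tikhonov minimizers exist, a cross-validated discrepancy principle attains the bound of the a priori parameter choice with no logarithmic factor. Third, for linear operators and convex penalties, an independent denoised data set can be used as if its error were known. This last statement fails for nonlinear operators.

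AMS classification scheme numbers: 65J20, 62G05, 62C20, 47J06

## 1. Introduction

We consider an equation $F(x)=y$, where $F:\mathcal D(F)\subseteq X\to Y$ acts from a Banach space into a separable real Hilbert space. A penalty $\mathcal R:X\to[0,\infty]$ is given, and $\mathcal D:=\{x\in\mathcal D(F):\mathcal R(x)<\infty\}$ is nonempty. The following is assumed throughout.

**Assumption C (compactness).** *The sets $\mathcal M^{\mathcal R}(c):=\{x\in\mathcal D:\mathcal R(x)\le c\}$ are sequentially compact in some topology on $X$. On each of them $\mathcal R$ is sequentially lower semicontinuous, and $F$ is sequentially continuous into the norm topology of $Y$.*

The exact solution is $x^\dagger\in\mathcal D$. We abbreviate
$$y^\dagger:=F(x^\dagger),\qquad d(x):=\|F(x)-y^\dagger\|,\qquad e(x):=\mathcal R(x)-\mathcal R(x^\dagger).$$
An index function is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero. Errors are measured by an arbitrary functional $E\ge0$.

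**Assumption VI (variational inequality).** *There are $0<\beta\le1$, a concave index function $\varphi$ and a set $\mathcal M\supseteq\mathcal M^{\mathcal R}(\mathcal R(x^\dagger))$ with*
$$\beta E(x,x^\dagger)\le e(x)+\varphi(d(x)),\qquad x\in\mathcal M. \tag{1.1}$$

Hofmann and Mathé [10] proved that, for data with $\|y^\delta-y^\dagger\|\le\delta$, Tikhonov regularization with a sequential discrepancy principle has error $O(\varphi(\delta))$ under (1.1). Their rule uses none of $\beta$, $\varphi$ and $E$, and no constants attached to $F$.

We ask whether this universality survives for the data
$$Z=y^\dagger+\sigma W, \tag{1.2}$$
where $W$ is Gaussian white noise on $Y$ and $\sigma>0$ is known. In infinite dimensions all residual norms are now infinite. The misfit
$$S(y):=\tfrac12\|y\|^2-\langle Z,y\rangle$$
is still available, but there is no evident threshold for it. The number that should replace $\delta$ is in general much larger than $\sigma$, and it depends on the unknown smoothness of $x^\dagger$.

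For linear methods in Hilbert space there are statistical discrepancy principles [3, 12] and a Lepskiĭ-type rule without logarithmic loss [14]. For nonlinear operators or non-quadratic penalties, sharp rates have been obtained with a priori parameters [17, 20]. The Lepskiĭ-type rules for such problems with random data [11, 21, 22] need a metric error measure and a known bound for the propagated noise, and they typically lose a logarithmic factor. Multiscale estimators [5, 9] rely on a dictionary suited to a linear operator. We are not aware of a result with the generality of [10].

We prove three statements. Each holds with probability at least $1-e^{-t}$, where $t\ge1$ is chosen by the user.

1. For every pair $(F,\mathcal R)$ satisfying Assumption C there is one estimator with error at most a multiple of $\varphi(\delta_*+\sigma\sqrt t)$, simultaneously for all $\varphi$ and $E$ in (1.1). Here $\delta_*$ is the minimax error for estimating $F(x^\dagger)$ when the index function is *known*, computed with $\varphi$ and $\sigma$ multiplied by 200 (Theorem 1).
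2. If global Tikhonov minimizers exist and the parameter grid is wide enough, a discrepancy principle with a cross-validated threshold attains the a priori error bound. Its constant depends only on the ratio of the grid (Theorem 2).
3. Let $F$ be linear, and let $\mathcal D$ and $\mathcal R$ be convex. Then any $\hat y\in Y$ independent of $Z$ yields an error of order $\varphi(\|\hat y-y^\dagger\|+\sigma\sqrt t)$, although $\|\hat y-y^\dagger\|$ is unknown (Theorem 3).

Section 2 defines the noise levels, and Section 3 contains preliminary estimates. The three procedures are analyzed in Section 4 and discussed in Section 5. The appendix computes rates in examples.

## 2. Methodology and noise levels

Concavity of $\varphi$ implies that $\varphi$ is subadditive and that
$$\varphi(r)\le\varphi(\delta)\max\{1,r/\delta\},\qquad r\ge0,\ \delta>0. \tag{2.1}$$
We use the classes
$$\mathcal X_\varphi:=\{x\in\mathcal D:\ \mathcal R(x)\le\mathcal R(x')+\varphi(\|F(x')-F(x)\|)\ \text{ for all }x'\in\mathcal D\}.$$
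Assumption VI implies $x^\dagger\in\mathcal X_\varphi$, that is,
$$-e(x)\le\varphi(d(x)),\qquad x\in\mathcal D. \tag{2.2}$$
Indeed, (2.2) is trivial when $e(x)>0$, and otherwise it follows from (1.1).

As in [10], our aim is to reach a *stability region*, where both the excess penalty $e$ and the misfit $d$ are small. The following bound from [10] is immediate from (1.1), (2.1) and (2.2).

**Proposition 1.** *Let Assumption VI hold and let $C\ge1$. If $x\in\mathcal M$ satisfies*
$$e(x)\le C\varphi(\delta),\qquad d(x)\le C\delta, \tag{2.3}$$
*then $\beta E(x,x^\dagger)\le2C\varphi(\delta)$ and $|e(x)|\le C\varphi(\delta)$.*

There is an obvious limit to how small this region can be. For $B\subseteq Y$ put
$$\operatorname{rad}(B,\sigma):=\inf\Big\{r>0:\ \text{some estimator }\hat y\text{ has }\inf_{y\in B}\mathbb P\big(\|\hat y(y+\sigma W)-y\|\le r\big)\ge\tfrac12\Big\}.$$

**Definition (minimax noise level).** *Set $\delta_\varphi(\sigma):=\operatorname{rad}(F(\mathcal X_\varphi),\sigma)$.*

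If $r<\delta_\varphi(\sigma)$, no estimator achieves $d(\hat x)\le r$ with probability $1/2$ throughout $\mathcal X_\varphi$, even when $\varphi$ is known.

The second level refers to a single solution and does not involve $\varphi$. Let
$$\mathcal N(r):=\{F(x):\ x\in\mathcal D,\ e(x)\le0,\ d(x)\le r\}.$$
Let $P(r)$ be the largest number of points in $\mathcal N(43r)$ with mutual distances at least $r$.

**Definition (local noise level).** *With $\sup\emptyset:=0$, set*
$$\varepsilon(x^\dagger,\sigma):=\sup\{r>0:\ \log P(r)>r^2/(8\sigma^2)\}.$$

By Assumption C this number is finite and tends to zero with $\sigma$.

The third level is suited to Tikhonov regularization. Put $e_+:=\max\{e,0\}$ and $\Phi(\delta):=\delta^2/\varphi(\delta)$. The function $\Phi$ is increasing.

**Definition (effective noise level).** *A number $\delta>0$ is an effective noise level for a realization of $W$ if*
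$$\sigma|\langle W,F(x)-y^\dagger\rangle|\le\tfrac14d(x)^2+\Phi(\delta)e_+(x)+\delta^2\qquad\text{for all }x\in\mathcal D. \tag{2.4}$$

Every larger number is then an effective noise level too. If the noise were an element of $Y$ with norm at most $\delta$, then (2.4) would hold. For white noise it follows from the interpolation inequalities used in a priori analyses; see Appendix A.1. None of our procedures is given any of these three levels.

## 3. Preliminary estimates

We first show that points of a stability region lie close to points that satisfy a variational inequality themselves. The argument is that of Ekeland's principle [7], applied with the distance $\varphi(\|F(x)-F(x')\|)$. From now on $\kappa:=200$.

**Lemma 1.** *Let $x^\dagger\in\mathcal X_\varphi$ and $e(x)\le0$. There is $\tilde x\in\mathcal X_{\kappa\varphi}$ with $\|F(\tilde x)-F(x)\|\le d(x)/(\kappa-1)$.*

*Proof.* By Assumption C, the functional
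$$x'\mapsto\mathcal R(x')+\kappa\varphi(\|F(x')-F(x)\|)$$
has a minimizer $\tilde x$. Subadditivity of $\varphi$ gives $\tilde x\in\mathcal X_{\kappa\varphi}$. Put $b:=\|F(\tilde x)-F(x)\|$. Comparison with $x'=x$ and (2.2) yield
$$\kappa\varphi(b)\le\mathcal R(x)-\mathcal R(\tilde x)\le-e(\tilde x)\le\varphi(d(x))+\varphi(b).$$
Thus $\varphi(b)\le\varphi(d(x))/(\kappa-1)\le\varphi\big(d(x)/(\kappa-1)\big)$, and $\varphi$ is strictly increasing. □

Consequently the local noise level is controlled by minimax errors of the direct problem.

**Lemma 2.** *Let $r\ge5\sigma$ and $\log P(r)>r^2/(8\sigma^2)$. Then $\operatorname{rad}(\mathcal N(43r),\kappa\sigma)\ge r/2$. If $x^\dagger\in\mathcal X_\varphi$, then also $\delta_{\kappa\varphi}(\kappa\sigma)\ge r/4$. In particular,*
$$\varepsilon(x^\dagger,\sigma)\le\max\{5\sigma,\ 4\delta_{\kappa\varphi}(\kappa\sigma)\},\qquad x^\dagger\in\mathcal X_\varphi. \tag{3.1}$$

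*Proof.* Consider any $P=P(r)$ points within distance $44r$ of $y^\dagger$, observed with noise intensity $\kappa\sigma$. Each of their laws has Kullback–Leibler divergence at most $(44r)^2/(2\kappa^2\sigma^2)$ from the law centered at $y^\dagger$. If every point could be identified with probability at least $1/2$, Fano's inequality would give
$$\frac{r^2}{8\sigma^2}<\log P\le\frac{(44r)^2}{\kappa^2\sigma^2}+\log4\le\frac{r^2}{16\sigma^2}+\log4 .$$
This is false for $r\ge5\sigma$.

Applied to an $r$-separated subset of $\mathcal N(43r)$, this proves the first assertion. If $x^\dagger\in\mathcal X_\varphi$, Lemma 1 moves these points into $F(\mathcal X_{\kappa\varphi})$, each by at most $43r/199<r/4$. The new points are $r/2$-separated and lie within $44r$ of $y^\dagger$. This proves the second assertion, and (3.1) follows. □

For Tikhonov regularization we use the centered misfit
$$\ell(x):=S(F(x))-S(y^\dagger)=\tfrac12d(x)^2-\sigma\langle W,F(x)-y^\dagger\rangle .$$
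If $\delta$ is an effective noise level, then
$$\tfrac14d^2-\Phi(\delta)e_+-\delta^2\ \le\ \ell\ \le\ \tfrac34d^2+\Phi(\delta)e_++\delta^2\qquad\text{on }\mathcal D. \tag{3.2}$$
Every minimizer $x_\alpha$ of $S(F(x))+\alpha\mathcal R(x)$ satisfies
$$\ell(x_\alpha)+\alpha e(x_\alpha)\le0. \tag{3.3}$$
Adding the minimality inequalities for two parameters gives the usual monotonicity: as $\alpha$ decreases, $e(x_\alpha)$ does not decrease and $\ell(x_\alpha)$ does not increase.

Fix $0<q<1$. The symbol $C_q$ denotes constants that depend only on $q$.

**Lemma 3.** *Let $x^\dagger\in\mathcal X_\varphi$ and let $\delta$ be an effective noise level. Suppose that $\alpha\ge2\Phi(\delta)$ and $\ell(x)+\alpha e(x)\le\delta^2$. Then*
$$e(x)\le2\varphi(\delta),\qquad \ell(x)\ge\tfrac14d(x)^2-3\delta^2 .$$
*If in addition $\alpha\le2\Phi(\delta)/q$, then $d(x)\le C_q\delta$ and $\ell(x)\le C_q\delta^2$.*

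*Proof.* If $e(x)>0$, then (3.2) gives $\Phi(\delta)e(x)\le(\alpha-\Phi(\delta))e(x)\le2\delta^2$. This proves the first bound, and (3.2) then gives the second. Under the additional hypothesis, (2.1) and (2.2) yield
$$\tfrac14d(x)^2-3\delta^2\le\ell(x)\le\delta^2+\alpha\varphi(d(x))\le\delta^2+\tfrac2q\,\delta\max\{\delta,d(x)\}.$$
Both remaining bounds follow. □

In particular, the a priori choice $\alpha=2\Phi(\delta)$ reaches the region (2.3). It requires knowledge of both $\varphi$ and $\delta$.

## 4. Adaptive estimation and parameter choice

Fix $t\ge1$. The assertions below hold on measurable events, whichever minimizers are selected as output.

### 4.1. An estimator that attains the minimax noise level

We minimize the penalty over a confidence set, as in [6, 9]. The set is built from pairwise tests on nets, following Le Cam [13] and Birgé [1]; see also [16]. The new feature is that the nets are *ordered by the penalty*, and a point takes part in the tests only if it has few predecessors nearby. This avoids any union bound over penalty levels or index functions.

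Let $r_k:=2^{k+1}\sigma\sqrt t$ for $k=0,1,\dots$. At each scale $r=r_k$ proceed as follows.

*Net.* Choose $x^1,x^2,\dots$ successively, where $x^i$ minimizes $\mathcal R$ subject to $\|F(x)-F(x^l)\|\ge r$ for all $l<i$. Stop if no such $x$ is left. The net points are $p_i:=F(x^i)$, and we call $\mathcal R(x^i)$ the penalty of $p_i$.

*Admissibility.* The point $p_i$ is admissible if
$$\#\{l\le i:\ \|p_l-p_i\|\le30r\}\le n_k:=\exp\big(r_k^2/(8\sigma^2)\big).$$

*Tests.* An admissible point $p$ is defeated if some admissible point $p'$ of the same net satisfies
$$4r\le\|p-p'\|\le14r\qquad\text{and}\qquad S(p')\le S(p).$$

Remove from $Y$ the open ball of radius $r_k$ around each defeated point of scale $r_k$, for every $k$. Let $\hat x$ minimize $\mathcal R$ among the elements whose images remain. If there are none, choose $\hat x$ arbitrarily. All the minimizers exist by Assumption C, because the constraint sets in $Y$ are closed.

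**Theorem 1.** *Let Assumption C hold. For every $x^\dagger\in\mathcal D$ there is an event of probability at least $1-e^{-t}$ on which the following statements hold.*

*(i) $\mathcal R(\hat x)\le\mathcal R(x^\dagger)$ and $d(\hat x)\le12\max\{\varepsilon(x^\dagger,\sigma),\sigma\sqrt t\}$.*

*(ii) For all $\beta,\varphi,E$ for which Assumption VI holds, with $\delta:=\max\{\delta_{\kappa\varphi}(\kappa\sigma),\sigma\sqrt t\}$,*
$$d(\hat x)\le60\,\delta,\qquad |e(\hat x)|\le60\,\varphi(\delta),\qquad E(\hat x,x^\dagger)\le\frac{60}{\beta}\,\varphi(\delta).$$

*Proof.* We begin with two deterministic facts at scale $r=r_k$. The penalties of the net points are nondecreasing by construction.

(a) *For each $x\in\mathcal D$ some net point $p$ has $\|p-F(x)\|<r$ and penalty at most $\mathcal R(x)$.* As long as $x$ is feasible in the construction, the selected points have penalty at most $\mathcal R(x)$. They lie in the compact set $F(\mathcal M^{\mathcal R}(\mathcal R(x)))$ and are $r$-separated. Hence $x$ becomes infeasible after finitely many steps, and the point causing this is the required one.

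(b) *Every closed ball of radius $15r$ contains at most $n_k$ admissible points.* In a finite collection of such points, the last one has all the others among its predecessors within distance $30r$.

Consider pairs of admissible points with
$$\|p-y^\dagger\|<r,\qquad 4r\le b:=\|p'-p\|\le14r. \tag{4.1}$$
These pairs do not depend on the data, and by (b) there are at most $n_k^2$ of them. For each pair, with a standard normal variable $\xi$,
$$S(p')-S(p)=\tfrac12b^2+\langle p'-p,p-y^\dagger\rangle-\sigma b\xi\ \ge\ b(r-\sigma\xi).$$
Let $G$ be the event that $S(p)<S(p')$ for all pairs (4.1) at all scales. Then
$$\mathbb P(G^c)\le\sum_{k\ge0}\tfrac12n_k^2e^{-r_k^2/(2\sigma^2)}=\tfrac12\sum_{k\ge0}e^{-4^kt}\le e^{-t}.$$

On $G$, no removed ball contains $y^\dagger$. Thus $\mathcal R(\hat x)\le\mathcal R(x^\dagger)$.

If $d(\hat x)<6r_0=12\sigma\sqrt t$, then (i) is proved. Otherwise choose $r=r_k$ with $6r\le d(\hat x)<12r$. It suffices to rule out $r>\varepsilon(x^\dagger,\sigma)$.

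By (a) there are net points $p$ and $p'$ at distance less than $r$ from $y^\dagger$ and $F(\hat x)$, respectively. Both have penalty at most $\mathcal R(x^\dagger)$, and both lie within $13r$ of $y^\dagger$. All points counted in their admissibility conditions therefore belong to $\mathcal N(43r)$.

If $r>\varepsilon(x^\dagger,\sigma)$, then $P(r)\le n_k$, so $p$ and $p'$ are admissible. They satisfy (4.1), and on $G$ the point $p'$ is defeated by $p$. Then $F(\hat x)$ lies in a removed ball, a contradiction. This proves (i).

Statement (ii) follows from (i), (3.1), (1.1), (2.1) and (2.2). □

**Remark 1.** Statement (i) needs no variational inequality. By Lemma 2, once $\varepsilon(x^\dagger,\sigma)>5\sigma$, a fixed fraction of it is a local minimax lower bound at noise intensity $\kappa\sigma$. That lower bound applies even to procedures that are told the sublevel set and a small ball containing the exact data.

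**Remark 2.** If $F$ is linear and $\mathcal D,\mathcal R$ are convex, the noise intensity need not be inflated. Shrinking a separated set towards $y^\dagger$ gives $P(r/\kappa)\ge P(r)$. Hence
$$\varepsilon(x^\dagger,\sigma)\le\kappa\,\varepsilon(x^\dagger,\sigma/\kappa)\le\max\{5\sigma,4\kappa\,\delta_{\kappa\varphi}(\sigma)\},\qquad x^\dagger\in\mathcal X_\varphi.$$

### 4.2. A discrepancy principle for white noise

We now use two independent observations $Z_i=y^\dagger+\sigma W_i$, $i=1,2$, with misfits $S_i$ and $\ell_i$. A single observation (1.2) supplies such a pair with intensity $\sqrt2\sigma$, namely $Z\pm\sigma W'$ with a simulated white noise $W'$; cf. [15].

Let $\alpha_j:=\alpha_0q^j$ for $0\le j\le m$. We fix jointly measurable versions of the noise on $F(\mathcal D)$. We assume that minimizers
$$x_j\in\operatorname*{argmin}_{x\in\mathcal D}\{S_1(F(x))+\alpha_j\mathcal R(x)\},\qquad x_j'\in\operatorname*{argmin}_{x\in\mathcal D}\{S_2(F(x))+\alpha_j\mathcal R(x)\}$$
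exist, and that the $x_j'$ are selected measurably from $Z_2$.

The threshold should lie just above the unknown number $S_1(y^\dagger)$. The misfit of an independent estimate almost has this property, as the split likelihood ratio of [19] shows. Comparing $m+1$ estimates would ordinarily cost $\sigma^2\log m$. Steps 1 and 2 below remove that cost.

1. Keep $x_0'$. Going through $j=1,\dots,m$, keep $x_j'$ whenever its $S_2$-misfit is at least $\sigma^2$ below that of the last kept element. Call the kept elements $u_1,\dots,u_n$ and put $z_k:=F(u_k)$.
2. Define the corrections and the threshold by
$$o_k:=\max_{i\le k}\big\{(k-i)\sigma^2-\|z_i-z_k\|^2\big\}\ge0,\qquad T:=\min_k\{S_1(z_k)+o_k\}+(2t+7)\sigma^2 .$$
3. Let $J$ be the first index with $S_1(F(x_J))\le T$. If there is none, put $j_*:=m$. If $J=0$, put $j_*:=0$. Otherwise let $j_*\in\{J-1,J\}$ be the index whose $S_1$-misfit is closer to $T$, with ties going to $J-1$.

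For nonlinear $F$ the misfit may jump across the threshold. The last comparison replaces the safety factor in the deterministic discrepancy principle, which cannot be used when $\delta$ is unknown.

**Theorem 2.** *In this setting there is an event of probability at least $1-e^{-t}$ on which the following holds. Let $x^\dagger\in\mathcal X_\varphi$ for a concave index function $\varphi$. Let $\delta\ge\sigma\sqrt t$ be any effective noise level for both $W_1$ and $W_2$, possibly random, with*
$$\alpha_m\le2\Phi(\delta)\le\alpha_0. \tag{4.2}$$
*Then*
$$d(x_{j_*})\le C_q\delta,\qquad |e(x_{j_*})|\le C_q\varphi(\delta).$$
*If Assumption VI holds with this $\varphi$ and $x_{j_*}\in\mathcal M$, then $E(x_{j_*},x^\dagger)\le C_q\varphi(\delta)/\beta$.*

*Proof.* Put $\tau:=T-S_1(y^\dagger)$ and $d_k:=d(u_k)$.

*Step 1: $\tau>0$ with probability at least $1-e^{-t}$.* Condition on $Z_2$ and set $b_k:=(4o_k+d_k^2)/\sigma^2$. Since
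$$\mathbb E\exp\big(-\ell_1(u_k)/(2\sigma^2)\big)=\exp\big(-d_k^2/(8\sigma^2)\big),$$
Markov's inequality gives
$$\mathbb P(\tau\le0\mid Z_2)\le e^{-t-7/2}\sum_ke^{-b_k/8}.$$
Given $B\ge0$, let $i$ and $k$ be the first and last indices whose $b$-value is at most $B$, if there are any. Then
$$(k-i)\sigma^2\le o_k+\|z_i-z_k\|^2\le o_k+2d_k^2+2d_i^2\le4B\sigma^2 .$$
So at most $4B+1$ indices have this property, and
$$\sum_ke^{-b_k/8}\le\int_0^\infty\tfrac18e^{-B/8}(4B+1)\,dB=33<e^{7/2}.$$
This proves the claim. The rest of the proof is deterministic on the event $\{\tau>0\}$.

*Step 2: $\tau\le C_q\delta^2$.* By (4.2) there is an index $j^\circ\le m$ with
$$2\Phi(\delta)\le\alpha_{j^\circ}\le2\Phi(\delta)/q .$$
Let $u_k$ be the last element kept up to index $j^\circ$. The thinning rule and monotonicity give
$$\ell_2(u_k)\le\ell_2(x'_{j^\circ})+\sigma^2,\qquad e(u_k)\le e(x'_{j^\circ}).$$
By (3.3) and $\sigma\le\delta$, Lemma 3 applies to $u_k$. Together with monotonicity it yields
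$$d_k\le C_q\delta,\qquad \ell_2(u_k)\ge-3\delta^2,\qquad e(u_i)\le2\varphi(\delta)\quad(i\le k).$$
For $i\le k$, the thinning rule and (3.2) now give
$$(k-i)\sigma^2\le\ell_2(u_i)-\ell_2(u_k)\le\tfrac34d_i^2+6\delta^2 .$$
On the other hand, $\|z_i-z_k\|^2\ge(d_i-d_k)^2\ge\frac34d_i^2-3d_k^2$. Hence $o_k\le6\delta^2+3d_k^2$. Finally, (3.2) gives $\ell_1(u_k)\le\frac34d_k^2+3\delta^2$, and $(2t+7)\sigma^2\le9\delta^2$. Adding these three bounds proves the claim.

*Step 3: the endpoints of the grid.* Write $\ell_j:=\ell_1(x_j)$ and $e_j:=e(x_j)$ in the rest of the proof. From (3.3) and (3.2),
$$\ell_j>0\quad\Longrightarrow\quad e_j<0\ \text{ and }\ d(x_j)^2\le4(\ell_j+\delta^2). \tag{4.3}$$
If $J$ does not exist, then $0<\tau<\ell_m\le\ell_{j^\circ}\le C_q\delta^2$ by Lemma 3, and (4.3) gives (2.3) with $C=C_q$. If $J=0$, Lemma 3 gives $e_0\le2\varphi(\delta)$ and $d(x_0)^2\le4(\tau+3\delta^2)$, with the same conclusion.

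*Step 4: a crossing.* Let $J\ge1$ and put
$$\mu:=\ell_{J-1}-\tau>0,\qquad \nu:=\tau-\ell_J\ge0 .$$
If $J\le j^\circ$, Lemma 3 gives $\nu\le\tau+3\delta^2$. If $J>j^\circ$, then $\mu\le\ell_{j^\circ}\le C_q\delta^2$. In either case
$$\min\{\mu,\nu\}\le C_q\delta^2. \tag{4.4}$$

If $\mu\le\nu$, the rule selects $J-1$. Here $0<\ell_{J-1}=\tau+\mu\le C_q\delta^2$, and (4.3) gives (2.3).

If $\nu<\mu$, the rule selects $J$. As in [10], we bound the parameter from below by means of the preceding minimizer. By (3.3), (2.2), (4.3) and (2.1),
$$\mu\le\ell_{J-1}\le\alpha_{J-1}\varphi(d(x_{J-1}))\le C_q\,\alpha_J\,\varphi(\delta)\big(1+\sqrt\mu/\delta\big).$$
Also $\alpha_Je_J\le-\ell_J\le\nu$. Therefore, using $\nu<\mu$ and (4.4),
$$e_J\le C_q\varphi(\delta)\Big(\frac\nu\mu+\frac{\nu}{\delta\sqrt\mu}\Big)\le C_q\varphi(\delta)\Big(1+\frac{\sqrt\nu}{\delta}\Big)\le C_q\varphi(\delta).$$
Now (3.2) and $\ell_J\le\tau$ give $d(x_J)\le C_q\delta$.

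Thus (2.3) holds in every case. The lower bound for $e(x_{j_*})$ follows from (2.2), and the error bound from Proposition 1. □

**Remark 3.** The constants do not depend on $m$. If $\alpha_m\le\sigma^2$, the left inequality in (4.2) holds as soon as $\varphi(\sigma)\le2$. For fixed $\alpha_0$, the right inequality holds for all small $\delta$. So $O(\log(1/\sigma))$ Tikhonov problems suffice.

### 4.3. Linear operators and arbitrary denoisers

Let $F=A$ be linear, and let $\mathcal D$ and $\mathcal R$ be convex. In this subsection $Y$ may be any real Banach space. We only require that, for each unit vector $\omega\in Y^*$, the observation $\langle\omega,Z\rangle$ is normal with mean $\langle\omega,y^\dagger\rangle$ and variance at most $\sigma^2$.

Let $\hat y\in Y$ be independent of $Z$, for example the output of any denoiser applied to a second observation. Two-step methods such as [2, 11] invert $\hat y$ using a bound on its error. The following rule needs no such bound.

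Put $r_k:=2^{k+3}\sigma\sqrt t$ for $k\ge0$. Whenever the constraint is feasible, let
$$v_k\in\operatorname{argmin}\{\mathcal R(x):\ x\in\mathcal D,\ \|Ax-\hat y\|\le r_k\}.$$
The convex set $B_k:=\{Ax:\ x\in\mathcal D,\ \mathcal R(x)<\mathcal R(v_k)\}$ misses the closed ball of radius $r_k$ around $\hat y$. If $B_k$ is empty, accept $k$. Otherwise the separation theorem provides a unit vector $\omega_k\in Y^*$ with
$$\langle\omega_k,\hat y-y\rangle\ge r_k,\qquad y\in B_k. \tag{4.5}$$
Choose it without using $Z$, and accept $k$ if $\langle\omega_k,\hat y-Z\rangle\le r_k/2$. Let $\hat v$ be the element $v_k$ with the smallest accepted index.

In Hilbert space, if $v_k$ is a Tikhonov minimizer for the data $\hat y$ with residual norm $r_k$, one can take $\omega_k=(\hat y-Av_k)/r_k$. The test then compares two residuals:
$$\langle\hat y-Av_k,\ Z-Av_k\rangle\ge\tfrac12\|\hat y-Av_k\|^2 .$$

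**Theorem 3.** *In this linear and convex setting, conditionally on $\hat y$ and with probability at least $1-e^{-t}$,*
$$\mathcal R(\hat v)\le\mathcal R(x^\dagger),\qquad d(\hat v)\le9\delta,\qquad\text{where }\delta:=\max\{\|\hat y-y^\dagger\|,\sigma\sqrt t\}.$$
*Under Assumption VI this gives $E(\hat v,x^\dagger)\le9\varphi(\delta)/\beta$.*

*Proof.* Outside an event of probability at most $\sum_{k\ge0}e^{-2\cdot4^kt}\le e^{-t}$, we have
$$|\langle\omega_k,Z-y^\dagger\rangle|\le r_k/4$$
for all $k$ for which $\omega_k$ is defined.

If $\mathcal R(v_k)>\mathcal R(x^\dagger)$, then $y^\dagger\in B_k$. By (4.5) the test statistic is at least $3r_k/4$, so $k$ is rejected.

If $r_k\ge4\|\hat y-y^\dagger\|$, the constraint is feasible. Either $B_k$ is empty or the statistic is at most $r_k/2$, so $k$ is accepted. The smallest accepted radius is therefore at most $8\delta$. The triangle inequality, (1.1) and (2.1) finish the proof. □

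The conclusion does not extend to nonlinear operators, whatever procedure is used.

**Proposition 2.** *For all $C\ge1$ and $\sigma>0$ there are a smooth map $F:[0,1]^2\to\mathbb R^n$ and a convex penalty with the following property. For $\hat y=0$, no estimator satisfies*
$$\mathcal R(\hat x)\le\mathcal R(x^\dagger),\qquad d(\hat x)\le C\max\{\|\hat y-y^\dagger\|,\sigma\}$$
*with probability at least $1-1/e$ at every $x^\dagger$ that obeys Assumption VI.*

*Proof.* Let $c:[0,1]\to\mathbb R^n$ be a smooth curve on the unit sphere that passes through the $n$ coordinate vectors at times $w_1,\dots,w_n$. Put
$$F(u,w):=2C\sigma(1-u)c(w),\qquad \mathcal R(u,w):=|u| .$$
The points $(1,0)$ and $(0,w_i)$ obey Assumption VI with $E=|u-u^\dagger|$, $\beta=1$ and $\varphi(r)=r/(C\sigma)$.

At $(1,0)$ the required bounds force $\hat u\ge1/2$. At each $(0,w_i)$ they force $\hat u=0$. The total variation distance between the law of $\sigma W$ and the uniform mixture of the other $n$ laws would thus be at least $1-2/e$. But the $\chi^2$-divergence of this mixture from the law of $\sigma W$ equals $(e^{4C^2}-1)/n$. This is a contradiction for large $n$. □

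## 5. Concluding discussion

With bounded noise, knowledge of $\delta$ makes knowledge of $\varphi$ unnecessary. Theorem 1 shows that $\sigma$ plays the same role for white noise. The radius it reaches is the smallest possible on the classes $\mathcal X_\varphi$, apart from the term $\sigma\sqrt t$ and universal factors in the radius, in $\varphi$ and in $\sigma$. No Lipschitz condition, entropy bound or restriction on the nonlinearity is involved.

This optimality concerns the stability region. We do not claim that the resulting bound is minimax for every individual error measure $E$, although it gives the minimax rate in the standard situation of Appendix A.2. As in [10], rates of higher order than those described by concave $\varphi$ are not covered.

The estimator of Theorem 1 shows what is attainable, but its nets are too large for computation. Theorem 2 uses only global Tikhonov minimizers and their misfits. It attains the effective noise level, which need not be as small as the minimax level. Theorem 3 also applies when the Tikhonov functional with white noise is not well defined. In all three theorems one output serves every error measure for which a variational inequality holds, including Bregman distances, and $\beta$ is never used.

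## Appendix A. Examples

### A.1. Verifying an effective noise level

Let Assumption VI hold with $\mathcal M=\mathcal D$. Suppose, as in a priori analyses such as [20], that
$$|\langle W,F(x)-y^\dagger\rangle|\le L\,d(x)^\theta E(x,x^\dagger)^\eta,\qquad x\in\mathcal D, \tag{A.1}$$
with an almost surely finite random variable $L$ and exponents $\theta,\eta\ge0$ satisfying $\theta/2+\eta\le1$. Then $\delta$ is an effective noise level whenever
$$\sigma L(2\delta)^\theta\big(\varphi(\delta)/\beta\big)^\eta\le\delta^2. \tag{A.2}$$

To see this, write the right side of (2.4) as $\delta^2Q$, so that $Q\ge1$ and $d(x)\le2\delta\sqrt Q$. Since $\max\{1,u\}\le1+u^2/4$, (1.1) and (2.1) give $\beta E(x,x^\dagger)\le\varphi(\delta)Q$. Inserting both bounds in (A.1) proves (2.4).

### A.2. Finitely smoothing nonlinear operators

Let $X=Y=L^2(\mathbb T^N)$ and $\mathcal R(x)=\|x\|^2$. Let $\mathcal D$ be closed and convex. Suppose that, for some $a>0$,
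$$\|F(x)-F(x')\|\asymp\|x-x'\|_{H^{-a}},\qquad x,x'\in\mathcal D.$$
Then Assumption C holds for the weak topology.

Let $x^\dagger\in H^s$ with $0<s\le a$, and put $h=x-x^\dagger$. We have
$$\|h\|^2=e(x)-2\langle x^\dagger,h\rangle,\qquad |\langle x^\dagger,h\rangle|\le\|x^\dagger\|_{H^s}\|h\|^{1-s/a}\|h\|_{H^{-a}}^{s/a}.$$
Young's inequality gives (1.1) with $E=\|h\|^2$, $\beta=1/2$ and $\varphi(r)=Cr^{2s/(a+s)}$.

Hence $\mathcal N(43r)$ lies in the image of an $L^2$-ball of radius $Cr^{s/(a+s)}$. The metric entropy of an $L^2$-ball of radius $u$ in $H^{-a}$, at accuracy $r$, is at most $C(u/r)^{N/a}$. Therefore $\log P(r)\le Cr^{-N/(a+s)}$, and
$$\varepsilon(x^\dagger,\sigma)\le C\sigma^{2(a+s)/(2a+2s+N)}.$$
For fixed $t$ and small $\sigma$, Theorem 1(i) and (1.1) give, with probability at least $1-e^{-t}$,
$$\|\hat x-x^\dagger\|\le C\sigma^{2s/(2a+2s+N)}. \tag{A.3}$$
This is the minimax rate over Sobolev balls for linear $a$-smoothing operators [4]. Neither $s$ nor $\|x^\dagger\|_{H^s}$ enters the estimator.

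Suppose in addition that $a>N/2$ and that $F$ is Lipschitz from $L^2$ to $H^a$. White noise belongs almost surely to $B^{-N/2}_{2,\infty}$ [18], so interpolation gives (A.1) with $\theta=1-N/(2a)$ and $\eta=N/(4a)$. Tikhonov minimizers exist by the direct method. Condition (A.2) holds with
$$\delta=(CL\sigma)^{2(a+s)/(2a+2s+N)}.$$
Thus the discrepancy principle of Theorem 2 also attains (A.3), with a random constant whose distribution does not depend on $\sigma$.

A concrete instance is the recovery of $c$ from the solution $u=F(c)$ of $-\Delta u+cu=f$ on $\mathbb T^N$, $N\le3$. Take $\mathcal D=\{0<c_0\le c\le c_1\}$ and a bounded $f\ge f_0>0$. Then
$$F(c)-F(c')=-(-\Delta+c)^{-1}\big((c-c')F(c')\big).$$
Uniformly on $\mathcal D$, the operator $-\Delta+c$ is an isomorphism $H^2\to L^2$, and by duality also $L^2\to H^{-2}$. The functions $F(c')\ge f_0/c_1$ and their reciprocals are bounded in the algebra $H^2$. All the hypotheses therefore hold with $a=2$.

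### A.3. Sparse solutions

Let $A:\ell^1\to Y$ be bounded and injective, with $\|A\mathbf e_k\|=o((\log k)^{-1/2})$ for the unit sequences $\mathbf e_k$. Let $\mathcal R=\|\cdot\|_{\ell^1}$. Assumption C holds for the weak\* topology. By [8], injectivity and weak\*-to-weak continuity of $A$ imply that every finitely supported $x^\dagger$ satisfies (1.1) on $\ell^1$, with $E=\|x-x^\dagger\|_{\ell^1}$ and a linear $\varphi$.

The sequence $(\langle W,A\mathbf e_k\rangle)_k$ belongs almost surely to $c_0$. The range of $A^*$ is dense in $c_0$, so the Tikhonov functionals are coercive and have minimizers. Moreover, (A.1) holds with $\theta=0$, $\eta=1$ and $L=\sup_k|\langle W,A\mathbf e_k\rangle|$.

Let $L_1,L_2$ be these variables for the two observations, and choose the grid as in Remark 3. Theorem 2 gives
$$\|x_{j_*}-x^\dagger\|_{\ell^1}\le C\sigma\,(L_1+L_2+\sqrt t)$$
with probability at least $1-e^{-t}-o(1)$ as $\sigma\to0$. The same rule therefore attains the parametric rate, with no logarithmic or iterated logarithmic factor.
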